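# A sharp compression threshold for the rhythm of synchronously spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a network that spikes in synchrony settles into a regular rhythm. The setting is the singular limit of the Lee–Sepulchre model, with weak excitatory coupling between nearly identical neurons whose rate of compression is $c<1$. Let $c_*\approx0.686$ solve $\sum_{k\ge1}c^k/(1+c+\dots+c^k)=1$. For $c<c_*$, all trajectories that remain synchronous converge to the same rhythm, and we find the best exponential rate that is valid for all network sizes and topologies. For $c>c_*$, there are directed networks, with arbitrarily weak coupling and heterogeneity, in which all neurons fire together at every spike while the interspike intervals are chaotic.

*Key words:* Synchronous spiking, fast threshold modulation, weak synaptic coupling, convergence rate, chaos

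## 1 Introduction

A neuronal oscillator needs both *synchrony* and *rhythm*: the neurons should fire together, and the intervals between their common spikes should become constant. For a pair of identical relaxation oscillators, Somers and Kopell (1993) showed that both are governed by the *rate of compression* $c$. This number compares the speeds of the slow variable on the two sides of each jump, and the stability condition is $c<1$. Terman and Wang (1995) extended the mechanism to locally coupled networks. Rubin and Terman (2002) gave sufficient conditions for a stable synchronous oscillation in a heterogeneous continuum of cells.

The closest work to ours is that of Lee and Sepulchre (2022), who treat heterogeneous neurons on an arbitrary strongly connected graph. They reduce a three-time scale model to a return map and identify an open set of states from which all neurons fire at once. On this set they state a contraction estimate with factor $c\,\overline r$, where $\overline r\to1$ for a fixed network as the range of synaptic input shrinks. This would make rhythm a consequence of synchrony whenever $c<1$.

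However, neurons that jump up together need not jump down together, and we show in Section 2 that the estimate then fails. We therefore ask *how much compression makes synchrony imply rhythm in every weakly coupled network*. Define $\lambda(c)\in(c,2c)$ by

$$\sum_{k\ge1}\frac{(c/\lambda)^k}{1+c+\dots+c^k}=1,\tag{1}$$

and let $c_*\approx0.686$ be the solution of $\lambda(c_*)=1$. In the singular limit, and for sufficiently weak coupling and heterogeneity, we prove the following.

1. If $c<c_*$, every trajectory that remains synchronous converges at any prescribed rate in $(\lambda(c),1)$. Neither the constants nor the required weakness depend on the size or the topology of the network (Theorem 1).
2. No rate below $\lambda(c)$ has this uniformity (Theorem 2).
3. If $c_*<c<1$, there are networks with an open set of synchronous trajectories that do not converge. Sampled periodically, their interspike intervals can follow any continuous interval map to any accuracy, and can realize every binary sequence (Theorem 3).

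The convergence proof bounds the distances between all pairs of spikes of a trajectory at once. Baillon and Bruck (1992) and Bravo and Cominetti (2018) used this strategy for a different recursion, the Krasnosel'skii–Mann iteration. The latter proved their bounds tight by means of Lipschitz functions on the time axis, an idea that we also use. Here those functions must be produced by neurons, and the main step is to show that a neuron with two synapses can amplify timing differences. Chaos in a synchronous state is known in models with short-term plasticity (Pittorino et al., 2017). Our synapses are static and arbitrarily weak.

Section 3 gives the model and Section 4 compares two spikes. Section 5 proves convergence. Section 6 constructs the networks that are used in Section 7 to prove sharpness and chaos. One technical proof is deferred to the Appendix.

*Notation:* $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $\operatorname{med}$ is the median of three numbers. Results of Lee and Sepulchre are numbered as in their extended arXiv version.

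## 2 A motivating example

Consider four identical neurons that travel along the upper branch at unit speed. A neuron with synaptic input $\mu$ jumps down once $x\ge1+\mu$. Connect them in a chain with symmetric weights $w_{12}=w_{23}=g$ and $w_{34}=3g$. Suppose that they jump up together from $x=(0,x_2,x_3,x_4)$, where the $x_i>0$ are much smaller than $g$ and $x_3>x_4$.

Neuron 1 jumps down first and takes neuron 2 with it. Later, neuron 3 jumps down and takes neuron 4 with it. The state after the spike is

$$x^+=(1+g,\;\;1+g+x_2,\;\;1+3g,\;\;1+3g+x_4-x_3).$$

The perturbation $(0,1,1,0)$ is therefore mapped to $(0,1,0,-1)$. Its spread, the maximum minus the minimum, doubles.

Property 5′ of Lee and Sepulchre (2022) gives $\overline r=1$ here, and so asserts that the spread cannot increase. Its derivation applies a common time shift to the active neurons, but the neurons that have already jumped down do not receive this shift.

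The example suggests the condition $2c<1$. On the other hand, neuron 3 loses its own perturbation in passing it on, so the doubling cannot simply be repeated. Equation (1) measures how much of it can be sustained.

## 3 Model assumptions

### 3.1 Spiking model in the singular limit

We work throughout with the singular model of Lee and Sepulchre (2022, Sections 3.3–4.2). The synaptic weights satisfy $w_{ij}\ge0$, $w_{ii}=0$ and $\sum_jw_{ij}\le M_i$. A neuron is *active* while it is on its upper branch, and the input of neuron $i$ is $\mu_i=\sum_{j\text{ active}}w_{ij}$. Neuron $i$ is described by its left and right knees $\underline x_i(\mu)$ and $\overline x_i(\mu)$, its slow velocity $h_i(x)$, and its fast velocity $H_i(x,\mu)$.

**Assumption 1 (Singular phase portrait).** The knees are continuous and strictly increasing on $[0,M_i]$, and $\underline x_i(M_i)<\overline x_i(0)$. The functions $h_i<0$ and $H_i>0$ are continuous for $\underline x_i(0)\le x\le\overline x_i(\mu)$. There is $\Gamma_i\ge0$ such that, for $\mu'\le\mu$ and $x\le\overline x_i(\mu')$,

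$$\Big|\frac1{H_i(x,\mu)}-\frac1{H_i(x,\mu')}\Big|\le\Gamma_i\Big(\sqrt{\overline x_i(\mu)-x}-\sqrt{\overline x_i(\mu')-x}\Big).\tag{2}$$

□

We can take $\Gamma_i=0$ when $H_i$ does not depend on the input, as in the simulation model of Lee and Sepulchre. Condition (2) also covers smooth models with $\overline x_i'>0$ whose right knee is a nondegenerate fold, because the voltage on the upper branch then satisfies $\partial v/\partial\mu=O((\overline x_i(\mu)-x)^{-1/2})$.

One cycle has three stages.

1. All neurons follow $\dot x_i=h_i(x_i)$ until one of them reaches $\underline x_i(0)$.
2. The neurons at $\underline x_i(0)$ become active. Then, repeatedly and instantaneously, so does every neuron with $x_i<\underline x_i(\mu_i)$. The spike is *synchronous* if all neurons become active.
3. In fast time, the active neurons follow $x_i'=H_i(x_i,\mu_i)$ and the others are frozen. An active neuron *falls*, that is, becomes inactive, as soon as $x_i\ge\overline x_i(\mu_i)$. Falls are processed one at a time and may cause further falls at the same instant.

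We use the time to threshold $\tau_i(x)=\int_{\underline x_i(0)}^x d\xi/|h_i(\xi)|$ as a coordinate. Let $y(0)$ be the initial vector $(\tau_i(x_i))_i$, and let $y(n)$ be its value after the $n$-th spike. The next interspike interval is $T_n=\min_iy_i(n)$, and the next spike starts from

$$\theta(n+1)=y(n)-T_n\mathbf 1.\tag{3}$$

A trajectory is *synchronous* if all its spikes are. Sufficient conditions for this are given by Lee and Sepulchre (2022, Section 5.2).

### 3.2 Weak coupling and rate of compression

A *nominal neuron* $(\underline x,\overline x,h,H)$ is one that satisfies Assumption 1 and whose knees have positive derivatives at $\mu=0$. Its rate of compression is

$$c=\frac{|h(\underline x(0))|}{H(\underline x(0),0)}\cdot\frac{H(\overline x(0),0)}{|h(\overline x(0))|}.$$

We always assume $0<c<1$. The unit of fast time does not affect the sequence $y(n)$, and we choose it so that the second factor is $1$.

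**Assumption 2 (Weak coupling, with tolerance $\eta$).** For all $i$ and $\mu\in[0,M_i]$,

$$\Big|\frac{|h_i(x)|}{H_i(x,\mu)}-c\Big|\le\eta\ \text{ on }[\underline x_i(0),\underline x_i(M_i)],\qquad\Big|\frac{|h_i(x)|}{H_i(x,\mu)}-1\Big|\le\eta\ \text{ on }[\overline x_i(0),\overline x_i(\mu)],$$

and $\Gamma_i\sqrt{\overline x_i(M_i)-\overline x_i(0)}\,\max H_i\le\eta$. □

This assumption concerns each neuron separately and places no restriction on the graph.

Our examples belong to a narrower class. A network is *$\eta$-close* to a nominal neuron if it is strongly connected, $M_i\le\eta$, all knees are the nominal ones, and

$$h_i(x)=\rho_i(x)h(x),\qquad H_i=\nu_iH,\qquad|\rho_i(x)-1|\le\eta,\quad|\nu_i-1|\le\eta,$$

with $\rho_i$ continuous and $\nu_i$ constant. Its neurons differ only in their time constants. By continuity, such a network satisfies Assumption 2 with any prescribed tolerance once $\eta$ is small, regardless of its size.

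## 4 Spiking map

Consider two synchronous spikes of the same network. They start from $\theta$ and $\theta'$, have vectors of fall times $t$ and $t'$, and end at $y$ and $y'$. We write $\Delta t=t'-t$, and similarly for the other quantities.

**Lemma 1 (The most delayed neuron).** *Under Assumption 1, there is an index $i$ with $\Delta t_i=\max_j\Delta t_j$ and $\Delta y_i\le0$.* □

**PROOF.** Among the maximizers, let $i$ be the first to fall in the unprimed spike, and let $A$ be the set of neurons that fall after it in that spike. If $j\ne i$ and $t_j'\ge t_i'$, then $t_j\ge t_i$, with equality only if $j$ is also a maximizer. In both cases $j\in A$. The positions at which $i$ falls therefore satisfy

$$x_i^{+\prime}\le\overline x_i\Big(\sum_{t_j'\ge t_i'}w_{ij}\Big)\le\overline x_i\Big(\sum_{j\in A}w_{ij}\Big)\le x_i^+.\qquad\blacksquare$$

**Lemma 2 (Size-independent linearization).** *Under Assumptions 1 and 2 with $\eta\le1/8$,*

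$$E:=\|\Delta y-\Delta t-c\,\Delta\theta\|\le16\eta\|\Delta\theta\|\qquad\text{and}\qquad\|\Delta y\|\le6\|\Delta\theta\|.$$

□

**PROOF.** Fix $i$, and let $[a,b]$ be the interval that neuron $i$ traverses in both spikes. Let $s(x)$ and $s'(x)$ be the times at which it passes $x$, and let $\mu(x)$ and $\mu'(x)$ be its inputs at these times. Both inputs are nonincreasing in $x$. Put $\psi=s'-s$. On the two end segments that are traversed in only one spike, Assumption 2 gives

$$|\psi(a)+c\,\Delta\theta_i|\le\eta|\Delta\theta_i|,\qquad|\Delta t_i-\psi(b)-\Delta y_i|\le\eta|\Delta y_i|.\tag{4}$$

We next bound $V=\max|\psi-\psi(a)|$. For $x<b$, both knees $\overline x_i(\mu(x))$ and $\overline x_i(\mu'(x))$ are at least $b$. Let $G(\mu)=\Gamma_i\sqrt{\max\{\overline x_i(\mu)-b,0\}}$. By (2) and the concavity of the square root,

$$V\le\int_a^b|G(\mu(x))-G(\mu'(x))|\,dx.$$

Put $r=(\|\Delta t\|+\max|\psi|)\max H_i$. If $a\le x\le x+r\le b$ and $s'(x+r)<t_j'$, then $s(x)<t_j$. Hence $\mu'(x+r)\le\mu(x)$, and symmetrically $\mu(x+r)\le\mu'(x)$.

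Corresponding superlevel sets of $G\circ\mu$ and $G\circ\mu'$ are thus initial subintervals of $[a,b]$ whose lengths differ by at most $r$. Integrating over the levels and using $b\ge\overline x_i(0)$, we obtain

$$V\le r\max G\le\eta\,(\|\Delta t\|+|\psi(a)|+V).$$

Since $|\psi(a)|\le\frac32\|\Delta\theta\|$, this gives $V\le2\eta\|\Delta t\|+3\eta\|\Delta\theta\|$. Together with (4),

$$E\le\eta\,(4\|\Delta\theta\|+2\|\Delta t\|+\|\Delta y\|).$$

Lemma 1, applied in both orders, gives $\|\Delta t\|\le\|\Delta\theta\|+E$, and hence $\|\Delta y\|\le2\|\Delta\theta\|+2E$. Thus $E\le\eta(8\|\Delta\theta\|+4E)$, and both claims follow. ■

**Remark 1.** Lemma 1 also gives a corrected one-step estimate without Assumption 2. Suppose that $H_i$ does not depend on $\mu$, that $|h_i|/H_i\le a$ on $[\underline x_i(0),\underline x_i(M_i)]$, and that $H_i/|h_i|\le b$ on $[\overline x_i(0),\overline x_i(M_i)]$. Then $\Delta y_i=b_i(\Delta t_i+a_i\Delta\theta_i)$ for some $a_i\in(0,a]$ and $b_i\in(0,b]$. Since $\min\Delta\theta\le0\le\max\Delta\theta$, Lemma 1 gives $-a\max\Delta\theta\le\Delta t_i\le-a\min\Delta\theta$. The spread of $\Delta y$ is therefore at most $2ab$ times that of $\Delta\theta$. Section 2 shows that the factor $2$ is needed. □

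## 5 Main result: rapid convergence

### 5.1 The critical rate

Let

$$\pi_k=\frac{c^k}{1+c+\dots+c^k},\qquad\Pi(\lambda)=\sum_{k\ge1}\pi_k\lambda^{-k}.$$

The function $\Pi$ decreases on $(c,\infty)$, diverges as $\lambda\downarrow c$, and satisfies $\Pi(2c)<1$. So (1) has a unique root $\lambda(c)\in(c,2c)$. Each $\pi_k$ increases with $c$, and $\Pi(1)$ increases from $0$ to $\infty$. Hence $c_*$ is well defined, $c_*>1/2$, and $\lambda(c)-1$ has the sign of $c-c_*$.

The weights $\pi_k$ come from exponential averages. Write

$$\hat f(n)=(1-c)\sum_{l\ge0}c^lf(n-l),\qquad\langle a_l\rangle_k=\frac{\sum_{l=0}^{k-1}c^la_l}{\sum_{l=0}^{k-1}c^l}.$$

Directly from these definitions,

$$\langle a_l\rangle_{k+1}=(1-\pi_k)\langle a_l\rangle_k+\pi_ka_k,\tag{5}$$

$$\hat f(n)-\hat f(m)=(1-c^k)\big[\hat f(n)-\langle f(m-l)\rangle_k\big],\qquad k=m-n>0.\tag{6}$$

### 5.2 Convergence in every network

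**Theorem 1 (Synchrony implies rhythm).** *Let $c<c_*$ and $\lambda(c)<\lambda<1$. Consider any network that satisfies Assumptions 1 and 2 with*

$$\eta<(1-\Pi(\lambda))(\lambda-c)/128.$$

*All its synchronous trajectories have the same limit $y^*$, and*

$$\|y(n)-y^*\|\le\frac{2\lambda^n}{(1-\lambda)(\lambda-c)}\,\|y(1)-y(0)\|.$$

*The interspike intervals converge with the same bound.* □

**PROOF.** Put $y(n)=y(0)$ for $n<0$, and let $z(n)=y(n)-cy(n-1)$. Then $(1-c)y=\hat z$.

Compare the spikes $n$ and $m$, where $1\le n<m$. By (3) and Lemma 2, the vector $z(m)-z(n)$ differs from $\Delta t$ by a multiple of $\mathbf 1$ and an error of norm at most $32\eta\|y(m-1)-y(n-1)\|$. Lemma 1, applied in the appropriate order, gives an index $i$ and a sign $\varsigma$ such that

$$\begin{aligned}\varsigma\,[y_i(m)-y_i(n)]&\le0,\\ \varsigma\,[z_i(m)-z_i(n)]&\ge\|z(m)-z(n)\|-64\eta\|y(m-1)-y(n-1)\|.\end{aligned}\tag{7}$$

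Define the increasing sequence

$$F_0=0,\qquad F_k=\lambda^{-k}+\sum_{j=1}^{k-1}\pi_j\lambda^{-j}\le2\lambda^{-k}.$$

By (5) and induction, $\langle F_l\rangle_k=F_k-\lambda^{-k}$, which tends to $\Pi(\lambda)$ as $k\to\infty$.

Fix a horizon $L\ge1$, and let

$$\Lambda=\max_{0\le n<m\le L}\frac{\|z(m)-z(n)\|}{\lambda^mF_{m-n}}.$$

Since $z$ is constant for $n\le0$, the bound $\|z(m)-z(n)\|\le\Lambda\lambda^mF_{m-n}$ holds for all integers $n\le m\le L$. Summing it gives

$$\|y(m)-y(n)\|\le\frac{2\Lambda\lambda^{n+1}}{\lambda-c}.\tag{8}$$

Suppose that $\Lambda>0$ is attained at a pair with $n\ge1$. Put $k=m-n$ and take $i,\varsigma$ from (7). By (6), the first inequality in (7) says that $\varsigma\langle z_i(m-l)\rangle_k\le\varsigma\hat z_i(n)$. Therefore

$$\begin{aligned}\varsigma[z_i(m)-z_i(n)]&\le\varsigma\big[z_i(m)-\langle z_i(m-l)\rangle_k\big]+\varsigma\big[\hat z_i(n)-z_i(n)\big]\\&\le\Lambda\lambda^m(F_k-\lambda^{-k})+\Lambda\lambda^n\Pi(\lambda).\end{aligned}$$

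By (7) and (8), the left side is at least $\Lambda\lambda^mF_k-128\eta\Lambda\lambda^n/(\lambda-c)$. Hence $1-\Pi(\lambda)\le128\eta/(\lambda-c)$, contrary to the choice of $\eta$.

The maximum is thus attained with $n=0$, and the triangle inequality gives

$$\Lambda\lambda^mF_m\le\|y(1)-y(0)\|+\Lambda\lambda^mF_{m-1}.$$

Since $\lambda^m(F_m-F_{m-1})\ge1-\lambda$, we get $\Lambda\le\|y(1)-y(0)\|/(1-\lambda)$ for every $L$. Now (8) gives convergence and the stated bound.

Finally, let two synchronous trajectories have limits at distance $d$. The derivation of (7) applies equally to their $n$-th spikes. Let $n\to\infty$ along a subsequence on which $i$ and $\varsigma$ are constant. This gives $(1-c)d\le64\eta d$, so $d=0$. ■

## 6 Median circuits

### 6.1 A network-wise reduction

As the coupling vanishes, the order of the falls within a spike can be used to compute. A *circuit* is a finite list of nodes. Node $i$ has a state $Y_i(n)$ for $n\ge0$ and an output $f_i(n)$ for $n\ge1$, which represents its fall time. There are three types of node.

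- A *timer* with level $\ell\in\mathbb R$ has $f_i(n)=\ell-cY_i(n-1)$.
- A *median* with level $\ell\in[-\infty,\infty]$ and parents $j,k<i$ has
$$f_i(n)=\operatorname{med}\big(f_j(n),\,f_k(n),\,\ell-cY_i(n-1)\big).$$
For $\ell=\pm\infty$ it outputs a maximum or a minimum, and we call it a *gate*.
- A *sensor* with offset $\beta$ and slope $\sigma$ has $f_i(n)=\beta+\sigma v(n-1)-(c+\sigma)Y_i(n-1)$. Here $v$ is the state of the last node, which is always taken to be a gate.

Timers and medians update by $Y_i(n)=f_i(n)+cY_i(n-1)$. Sensors update by $Y_i(n)=0$, so a sensor started at zero outputs $\beta+\sigma v(n-1)$. We write the whole update as $Y(n)=\Psi(Y(n-1))$. Computing minima and maxima with event times is the principle of race logic (Madhavan, Sherwood, & Strukov, 2014).

Let $\mathcal H=\{(a,b):|\max(a,b)|<1,\ |a-b|<1\}$.

**Lemma 3 (Realization).** *Fix a nominal neuron and $\eta>0$. There is $\sigma_0>0$ with the following property. For every circuit whose sensors satisfy $|\sigma|\le\sigma_0$, and all $R,\delta>0$, there is an $\eta$-close network, with one neuron per node and two hub neurons, and there are coordinates $Y_i=(y_i-y_i^\circ)/g$ with $g>0$, such that whenever the node coordinates satisfy $\|Y\|\le R$ and the hub coordinates lie in $\mathcal H$:*

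1. *the next spike is synchronous;*
2. *after it, the node coordinates are within $\delta$ of $\Psi(Y)$ and the hub coordinates lie in $\mathcal H$;*
3. *if the circuit has sensors, the minimum of the $y_i$ is attained at the last node.*

*If there are no sensors and $H$ does not depend on $\mu$, the neurons are identical.* □

The proof is in Appendix A.

The errors in Lemma 3 do not accumulate. The update of a median,

$$Y\mapsto\operatorname{med}(f_j+cY,\;f_k+cY,\;\ell),\tag{9}$$

is a $c$-contraction in $Y$ and is $1$-Lipschitz in $(f_j,f_k)$. Timers and sensors forget their state in one step. Induction along the list gives the following.

**Property 1 (Fading memory).** Let the sensors read a given sequence $v$. If the initial states and all updates are perturbed by at most $\delta$, then all states and outputs change by at most $C\delta$ at all times, where $C$ depends only on the circuit. □

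### 6.2 Signals that a circuit can produce

We consider real signals on one of two time axes.

- The *transient* axis is $X=\{0,\dots,L\}$, with $f(n)=f(0)$ for $n<0$.
- The *periodic* axis is $X=\mathbb Z/L\mathbb Z$.

Given signals $p,q$ and a level $\ell$, there is a unique signal $f$ with

$$f(n)=\operatorname{med}\Big(p(n),\,q(n),\,\ell-\frac{c}{1-c}\hat f(n-1)\Big),\qquad n\in X,$$

because (9) is a contraction. We call $f$ the *response*. It is the output of a median whose state is $Y=\hat f/(1-c)$.

Fix $\varepsilon>0$, and let $\iota$ be the indicator of $n=1$. Let $\mathcal C$ be the smallest set of signals that contains $\beta$ and $\beta\pm\varepsilon\iota$ for all $\beta\in\mathbb R$ and is closed under responses. Each element of $\mathcal C$ is obtained from these sources by finitely many medians. The set $\mathcal C$ is closed under minima and maxima. It is also closed under negation and addition of constants, as one sees by negating or shifting all sources and levels. Define the symmetric function

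$$D(n,m)=\sup_{f\in\mathcal C}\,[f(m)-f(n)]\in[0,\infty].$$

**Lemma 4 (Interpolation and amplification).**

*(a) Let $W\subseteq X$ and $\phi:W\to\mathbb R$ satisfy $|\phi(m)-\phi(n)|<D(n,m)$ for all distinct $n,m\in W$. Then $\phi$ extends to some $f\in\mathcal C$ with $\min\phi\le f\le\max\phi$.*

*(b) For every $f\in\mathcal C$, we have $D(n,m)\ge f(m)-f(n)+\hat f(n)-\hat f(m)$.* □

**PROOF.** Part (a) is the classical lattice interpolation argument (Kakutani, 1941). For $n,m\in W$, shift a suitable element of $\mathcal C$ and clip it between $\phi(n)$ and $\phi(m)$. This gives $f_{nm}\in\mathcal C$ that agrees with $\phi$ at $n$ and $m$. Take $f=\min_n\max_mf_{nm}$.

For (b), we may assume $\hat f(n)>\hat f(m)$. Let $0<a<\hat f(n)-\hat f(m)$, and choose $\ell$ with

$$\hat f(m)+a<(1-c)\ell<\hat f(n).$$

Let $f'$ be the response to $f$ and $f+a$ at level $\ell$, and let $Y$ be its state. Since $f\le f'\le f+a$, we have $Y(n)>\ell>Y(m)$.

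At each time, the output of a median exceeds its third argument by exactly $Y-\ell$. The output is therefore the smaller parent at time $n$ and the larger parent at time $m$. So $f'(m)-f'(n)=f(m)-f(n)+a$, and we let $a$ increase to its bound. ■

Using $\varepsilon\iota$ directly when $n=1$, and through (b) when $n>1$, we get on both axes

$$D(n,m)\ge\varepsilon(1-c)^2c^{n-1},\qquad1\le n<m\le L.\tag{10}$$

### 6.3 Sustained amplification

The next lemma supplies signals to which Lemma 4(b) can be applied with a strict gain. They have the shape that is extremal in the proof of Theorem 1.

**Lemma 5 (Extremal signals).** *Let $0<\lambda\le1$ and $\lambda<\lambda(c)$. There are a metric $e$ on $\mathbb Z$, an integer $K\ge1$ and $\vartheta>0$ such that, for all $n<m$:*

1. *$\lambda^n\le e(n,m)\le2\lambda^n$. If $\lambda=1$, then $e(n,m)$ depends only on $m-n$ and equals $2$ for $m-n>K$.*
2. *There is $\phi\ge0$ on $\{n-K,\dots,m\}$ that is $1$-Lipschitz for $e$ and has $\phi(m)-\phi(n)=e(n,m)$, such that every bounded nonnegative extension $f$ of $\phi$ satisfies $\hat f(n)-\hat f(m)\ge\vartheta\lambda^n$.* □

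**PROOF.** Since $\Pi(\lambda)>1$, we can truncate $(\pi_k)$ to a sequence with $\sum_k\tilde\pi_k\lambda^{-k}=1$. That is, $\tilde\pi_k=\pi_k$ for $k<k_0$, $0<\tilde\pi_{k_0}\le\pi_{k_0}$, and $\tilde\pi_k=0$ for $k>k_0$. This sequence is nonincreasing. Put

$$S_k=\sum_{j=1}^{k-1}\tilde\pi_j\lambda^{-j},\qquad\tilde F_0=0,\qquad\tilde F_k=\lambda^{-k}+S_k.$$

For $n<m$ define

$$e(n,m)=\lambda^m\tilde F_{m-n}=\lambda^n+\lambda^m-\gamma(n,m),\qquad\gamma(n,m)=\sum_{r\le n}\tilde\pi_{m-r}\lambda^r.$$

We have $0\le\gamma(n,m)\le\min(\lambda^n,\lambda^m)$. This gives the triangle inequality, and item 1 holds for any $K\ge k_0$.

Define

$$\phi(i)=e(i,n)\quad(i\le n),\qquad\phi(j)=e(n,m)-e(j,m)\quad(n\le j\le m).$$

This function is nonnegative because $\tilde F$ is nondecreasing. All the Lipschitz inequalities follow from the triangle inequality, except

$$e(i,n)+e(j,m)\le e(i,j)+e(n,m),\qquad i<n<j<m.$$

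This one holds because $\gamma(i,n)\ge\gamma(i,j)$ and $\gamma(j,m)\ge\gamma(n,m)$.

Starting from $\langle\tilde F_l\rangle_1=S_1=0$, identity (5) gives by induction

$$\langle\tilde F_l\rangle_{k+1}\ge S_k+\pi_k\lambda^{-k}\ge S_{k+1}.$$

The middle term exceeds $1$ for $k=k_0+1$, and the averages are nondecreasing in $k$. So there are $K\ge k_0$ and $\vartheta'>0$ with

$$(1-c)\sum_{l=0}^Kc^l\tilde F_l=1+\vartheta'.$$

Every nonnegative extension $f$ then has $\hat f(n)\ge(1+\vartheta')\lambda^n$. With $k=m-n$, it also has

$$\langle f(m-l)\rangle_k=\lambda^m\big(\tilde F_k-\langle\tilde F_l\rangle_k\big)\le\lambda^n.$$

Now (6) gives item 2 with $\vartheta=(1-c)\vartheta'$. ■

**Lemma 6 (Delay lines and clocks).**

*(a) Let $0<\lambda\le1$ and $\lambda<\lambda(c)$. On the transient axis, $D(n,m)\ge\kappa_0\lambda^n$ for $1\le n<m\le L$, where $\kappa_0>0$ does not depend on $L$.*

*(b) Let $c>c_*$. On the periodic axis, for all sufficiently large $L$, every signal belongs to $\mathcal C$.* □

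**PROOF.** (a) Let $\kappa$ be the minimum of $D/e$ over $1\le n<m\le L$. It is positive by (10), and we may assume that it is finite. Suppose that it is attained at a pair with $n>K$, and take $\phi$ from Lemma 5. For $0<\kappa'<\kappa$, Lemma 4(a) extends $\kappa'\phi$ to a nonnegative element of $\mathcal C$. Lemma 4(b) then gives

$$\kappa\,e(n,m)=D(n,m)\ge\kappa'\big(e(n,m)+\vartheta\lambda^n\big),$$

which is false for $\kappa'$ close to $\kappa$. Hence $n\le K$, and (10) gives $\kappa\ge\varepsilon(1-c)^2c^K/2=:\kappa_0$.

(b) Apply Lemma 5 with $\lambda=1$, and let $L>4K$. Define $e$ on $X$ by using the circular distance in place of $m-n$. Every unordered pair has representatives with $0<m-n\le L/2$. The window $\{n-K,\dots,m\}$ embeds in $X$ without changing $e$: if the linear and circular distances between two of its points differ, both exceed $K$.

The contradiction in (a) therefore applies to every pair, and the positive minimum of $D/e$ cannot be finite. So $D=\infty$ off the diagonal, and Lemma 4(a) completes the proof. ■

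## 7 Main result: sharpness and chaos

### 7.1 Optimality of the rate

**Theorem 2 (No faster uniform rate).** *Fix a nominal neuron with rate of compression $c\in(0,1)$. Let $0<\lambda\le1$ and $\lambda<\lambda(c)$. There is $\kappa>0$ such that, for every $\eta>0$ and $L\ge2$, some $\eta$-close network has a synchronous trajectory with*

$$\|y(L)-y(L-1)\|\ge\kappa\lambda^L\|y(1)-y(0)\|>0.$$

*If $H$ does not depend on $\mu$, the neurons can be taken identical.* □

**PROOF.** Use the transient axis with $\varepsilon=1$. By Lemmas 6(a) and 4(a), some $f\in\mathcal C$ satisfies

$$f(1)=\dots=f(L-1)=0,\qquad f(L)=\kappa_0\lambda^L/2,\qquad0\le f(0)\le f(L).$$

The sources $\beta$ and $\beta\pm\iota$ are outputs of timers with level $\ell=\beta/(1-c)$, started at $\ell$ and $\ell\mp1/c$. So $f$ is the output of the last gate of a circuit without sensors, and the trajectory of this circuit is bounded for all time. The state $v$ of that gate satisfies

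$$v(L)-v(L-1)=f(L)-\hat f(L-1)\ge(1-c)f(L).$$

In the first step, the state of each timer moves by at most $1/c$. The state of a median moves by $|f_i(1)-f_i(0)|$. This is at most $1$ by induction along the list, since the third argument of the median is the same at both times.

Apply Lemma 3 with $R$ larger than a bound on the trajectory, and with $\delta$ small. By Property 1, the network remains close to the circuit, and hence synchronous, for all time. Each hub coordinate moves by at most $3$. Therefore

$$\|y(1)-y(0)\|\le g(3+1/c),\qquad\|y(L)-y(L-1)\|\ge g(1-c)\kappa_0\lambda^L/4.$$

The second inequality also rules out $y(1)=y(0)$. ■

### 7.2 Synchrony without rhythm

Above $c_*$, a weak trace of the last interspike interval can be amplified until it controls a later one.

**Theorem 3 (Chaotic synchronous spiking).** *Fix a nominal neuron with $c_*<c<1$, a continuous map $\Phi:[0,1]\to[0,1]$, and $\eta,\delta>0$. There are an $\eta$-close network, an integer $L$, an increasing affine function $A$, and a nonempty open set of initial states with the following properties. Every trajectory from this set is synchronous, its interspike intervals do not converge, and $\xi_j=A(T_{jL})$ satisfies*

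$$\xi_j\in[0,1],\qquad|\xi_{j+1}-\Phi(\xi_j)|\le\delta\qquad(j\ge0).$$

*For suitable $\Phi$ and $\delta$, there are disjoint compact intervals $I_0,I_1$ such that, for every $(\omega_j)\in\{0,1\}^{\mathbb N}$, one of these trajectories has $\xi_j\in I_{\omega_j}$ for all $j$.* □

**PROOF.** Choose $b>1$ and $b'$ with $cb<b'<1$, and identify $[0,1]$ with $I=[1,b]$ by an increasing affine map. After an arbitrarily small change, $\Phi$ is piecewise linear and maps $I$ into its interior. Extend it by constants outside $I$.

Call the sequence $v$ *regular* if $v(n)\in I$ when $L$ divides $n$, and $v(n)\in[0,b']$ otherwise. Write $\xi_j=v(jL)$, and say that $n=jL+k$ has *phase* $k\in\{1,\dots,L\}$. We build the circuit as though its sensors read a given regular sequence, and then close the loop.

*Sensors.* Let $\varphi$ be continuous and piecewise linear, with slopes bounded by $\sigma_0$ in absolute value. On $[0,b]$ it is the maximum, over its pieces $[a,a']$, of the minimum of three affine functions: the piece itself, $\varphi(a)+\sigma_0(v-a)$, and $\varphi(a')-\sigma_0(v-a')$. Sensors and gates can therefore output $\varphi(v(n-1))$.

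*Clock.* Take $\varphi=0$ on $[0,b']$ and $\varphi=\varepsilon$ on $I$, with $\varepsilon$ small. The functions $\beta\pm\varphi$ produce the periodic sources $\beta\pm\varepsilon\iota$. By Lemma 6(b), for large $L$ any $L$-periodic signal is available from suitably initialized medians.

In particular, we can *splice* two signals $f,f'$ bounded by $R'$. Let $C$ be the periodic signal that equals $R'$ on a chosen set of phases and $-R'$ on the others. Then

$$\max\{\min(f,C),\ \min(f',-C)\}$$

equals $f$ on the chosen phases and $f'$ on the others.

*Amplifier.* Let $a_1=1$ and $a_k=c(2c)^{k-2}$ for $k\ge2$, so that

$$a_{k+1}=\sum_{l=1}^kc^{k+1-l}a_l.$$

Since $2c>1$, we can take $L$ so large that $\varphi_1(v)=(\Phi(v)-c^Lv)/a_L$ has slopes bounded by $\sigma_0$. Put $r_j=\varphi_1(\xi_j)$. We claim that for each $k\le L$ there are two bounded outputs that equal $\pm a_kr_j$ at the times $jL+k$.

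For $k=1$, these are $\pm\varphi_1(v(n-1))$. Suppose that they exist up to some $k<L$. By splicing, form two signals that

- both equal $\mp a_lr_j$ at each phase $l\le k$;
- equal $-R''$ and $R''$ at phase $k+1$, where $R''>a_{k+1}\max_I|\varphi_1|$;
- both vanish at the later phases.

Feed them to a median with level $0$ and initial state $0$. After phase $k$, its state is $\mp r_j\sum_{l\le k}c^{k-l}a_l$. At phase $k+1$ it outputs $\pm a_{k+1}r_j$. Its state returns to $0$ and stays there until the next period. This proves the claim.

*Closing the loop.* By one more splice, let the last gate output $a_Lr_j$ at phase $L$ and $0$ at the other phases. Its state then obeys

$$v(jL+k)=c^k\xi_j\quad(0<k<L),\qquad\xi_{j+1}=c^L\xi_j+a_Lr_j=\Phi(\xi_j).\tag{11}$$

All states are bounded, uniformly over regular sequences, by some number $R-1$. Apply Lemma 3 with this $R$ and a small error $\delta'$. Start with $v(0)$ in the interior of $I$, the other nodes at distance less than $\delta'$ from their prescribed initial states, and the hubs in $\mathcal H$.

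As long as the actual sequence $v$ is regular, compare the network with the circuit whose sensors read that same sequence. Property 1 shows that $\|Y\|\le R$ and that (11) holds at the next step with error $O(\delta')$, uniformly in time. For small $\delta'$, the next value of $v$ is again regular. By induction, the trajectory is regular and synchronous forever.

By item 3 of Lemma 3, $v(n)$ is an increasing affine function of $T_n$. This gives the estimate on $\xi_{j+1}$. The intervals do not converge, because $v(jL)\ge1>b'\ge v(jL+1)$.

*Binary sequences.* Return to the coordinate on $[0,1]$. Let $I_0=[\frac15,\frac25]$, $I_1=[\frac35,\frac45]$ and $\delta<\frac15$. Choose $\Phi$ to take the values $0$ and $1$ on each of the two intervals. Vary $\xi_0$ and keep the other initial coordinates fixed. By Lemma 2, each $\xi_j$ is continuous in $\xi_0$.

Suppose that $\xi_j$ maps a compact interval $J$ onto $I_{\omega_j}$. Then $\xi_{j+1}(J)\supseteq I_0\cup I_1$, so $\xi_{j+1}$ maps a compact subinterval of $J$ onto $I_{\omega_{j+1}}$. Starting with $J=I_{\omega_0}$, we obtain nested compact intervals. Any common point gives the required trajectory. ■

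### 7.3 Discussion

1. The network in Theorem 2 depends on the horizon $L$. Thus $\lambda(c)$ is the best rate with constants independent of the network, and a particular network may eventually converge faster. For example, at $c=1/2$ the best uniform rate is about $0.79$, whereas the one-step bound $2c$ gives no decay.

2. In Appendix A, the size of the network is fixed while $M_i\to0$, so the factor $\overline r$ of Lee and Sepulchre tends to $1$. For small $\eta$, the networks of Theorem 3 can therefore be chosen to satisfy their assumption of monotonicity in the mean. That assumption does not force synchronous trajectories to converge, so a change of metric cannot restore the contraction claim. Their global theorem has a further, size-dependent compression hypothesis, which we do not examine.

3. Our examples are large, directed and have tuned weights. We make no claim for $c=c_*$, or for the differential equation away from its singular limit.

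## 8 Conclusion

In the singular model with weak coupling and weak heterogeneity, the compression that stabilizes a pair of neurons does not stabilize the rhythm of every synchronous network. The difference comes from the end of the spike, where neurons can transfer and amplify timing differences. Equation (1) gives the exact cost of this effect: for $c<c_*$ it slows the best uniform rate to $\lambda(c)$, and for $c>c_*$ it permits chaos. The corresponding thresholds for symmetric weights, and for neurons with widely different speed ratios, remain open.

## A Realization of a circuit by a network

We prove Lemma 3. We first choose $Q>R+2$ large, then $B$ large, and finally let $g\to0$. All terms $o(1)$ are uniform over the states allowed in the lemma.

*Weights.* Put $w_{ij}=g\,\omega_{ij}|h(\overline x(0))|/\overline x'(0)$ and $M_i=\sqrt g$. Assign level $0$ to the sensors, and replace the levels $\pm\infty$ by $\pm B/3$. The nonzero $\omega_{ij}$ are as follows.

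- Each timer or sensor receives $B+\ell$ from the first hub.
- Each median receives $B+\ell$ from each parent. The two weights add if the parents coincide.
- Each hub receives $B+Q$ from the other.
- The first hub also receives $B$ from every node.

This graph is strongly connected, and every nonzero $\omega_{ij}$ is at least $B/2$.

*Time constants.* Let $P=2R+1$ if there are sensors, and $P=0$ otherwise. Set $(\sigma_i,\beta_i)=(\sigma,\beta+\sigma P)$ for a sensor, $(0,(1-c)P)$ for the last node, and $(0,0)$ for all other neurons.

Fix a continuous function $\chi$ with

$$\chi(\underline x(0))=1,\qquad\chi(\overline x(0))=0,\qquad\int_{\underline x(0)}^{\overline x(0)}\frac{\chi}{|h|}\,dx=0,$$

and put $1/\rho_i=1-\sigma_i\chi/(c+\sigma_i)$. Then $|\rho_i-1|\le\eta$ for small $\sigma_0$. Moreover, $T_S=\tau_i(\overline x(0))$ does not depend on $i$.

Choose $\nu_i$ so that, at full input, neuron $i$ travels from $\underline x(0)$ to $\overline x(0)$ in fast time $T_F+g\beta_i$. Here $T_F$ is the nominal travel time at zero input. Then $\nu_i\to1$, and the network is $\eta$-close for small $g$. If there are no sensors and $H$ does not depend on $\mu$, then $\rho_i=\nu_i=1$.

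*Coordinates.* Write $y_i=T_S+g(B+Z_i)$, where $Z_i=Y_i-P$ for the last node, $Z_i=Y_i+Q$ for the hubs, and $Z_i=Y_i$ otherwise. Let $u=\min_iZ_i$. When there are sensors, $u=v-P$, which is item 3.

*The jump up.* The spike starts from $\theta_i=g(Z_i-u)$, where $Z_i-u$ is bounded independently of $B$. For small $g$, one active presynaptic neuron moves the left knee to a point with $\tau_i\ge kgB$, where $k>0$ does not depend on $B$. For large $B$, activity therefore propagates along every edge. This is item 1.

*The upper branch.* Near the left knee, $|h_i|/H_i=c+\sigma_i+o(1)$. At full input, neuron $i$ would thus reach $\overline x(0)$ at fast time

$$T_F+g\big[\beta_i-(c+\sigma_i)(Z_i-u)\big]+o(g).$$

No input changes until some neuron has reached $\overline x(0)$. From then on, all neurons are within $O(g)$ of $\overline x(0)$, where $H_i/|h_i|=1+o(1)$.

Write fast time as $T_F+g(B+cu+s)$. For bounded $s$, the $Z$-coordinate of an active neuron is then

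$$s+\alpha_i+o(1),\qquad\alpha_i=cZ_i+\sigma_i(Z_i-u)-\beta_i.\tag{A.1}$$

The neuron falls once this coordinate is at least its threshold $\sum_{j\text{ active}}\omega_{ij}-B+o(1)$. Explicitly:

- $\alpha_i=cY_i$ for timers and for medians other than the last node;
- $\alpha_i=cY_i-P$ for the last node;
- $\alpha_i=(c+\sigma)Y_i-\sigma v-\beta$ for sensors.

These numbers, and the circuit outputs $f_i$, are bounded independently of $Q$ and $B$.

*The falls.* The first hub to fall has threshold at least $Q+o(1)$. So both hubs stay active until $s=(1-c)Q-2$. We choose $Q$ so that this time exceeds every $f_i+1$. A timer or sensor then falls at $s=\ell-\alpha_i+o(1)=f_i+o(1)$.

With two, one or no active parents, a median has threshold $B+2\ell$, $\ell$ or $-B$, up to $o(1)$. The first of these is at least $B/3$. For large $B$, the median cannot fall while both parents are active, and it falls at once when neither is. By induction along the list, it falls at

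$$s=\operatorname{med}(f_j,f_k,\ell-\alpha_i)+o(1)=f_i+o(1).$$

Substituting these times in (A.1) gives the new node coordinates $\Psi(Y)+o(1)$.

After all the nodes have fallen, both hubs have threshold $Q+o(1)$, and the first to reach it takes the other down. The larger of their two $Y$-coordinates becomes $o(1)$, and their difference is multiplied by $c$, up to $o(1)$. They therefore remain in $\mathcal H$. For small $g$, this is item 2. ■
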